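\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Flat Steps in the Scree Plot of\\ Reduced $K$-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced $k$-means clustering fits $k$ cluster centers that lie in a $q$-dimensional subspace. Unlike the loss of principal component analysis, its optimal loss can stay constant as $q$ increases and then fall again. This paper determines how far it can fall. If one more dimension does not lower the loss, then the loss is at most five times that of conventional $k$-means clustering, and the explained variance is at least half of that of conventional $k$-means clustering. Both statements hold for every distribution with a finite second moment, and they extend to steps that are only nearly flat. Neither constant can be improved, even when the loss is constant over any prescribed number of consecutive dimensions. A stopping rule for the dimension with a distribution-free guarantee follows.
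\end{abstract}

\section{Introduction}\label{sec:1}

Clusters in multivariate data are often separated along only a few directions. The leading components of principal component analysis (PCA) can miss these directions, and De Soete \& Carroll (1994) therefore introduced reduced $k$-means (RKM) clustering, in which the subspace and the clusters are fitted together. For a random vector $X$ in $\mathbb{R}^p$ with distribution $P$, the optimal RKM loss is
$$
m_{k,q}=m_{k,q}(P):=\inf_{F,\,A}\int\min_{f\in F}\|x-Af\|^2P(dx),
$$
where $F\subset\mathbb{R}^q$ has at most $k$ points and $A$ is a $p\times q$ matrix with orthonormal columns. This loss is non-increasing in $q$. For $q\ge\min\{k,p\}$ it equals the loss $m_k$ of conventional $k$-means clustering.

Terada (2014) proved that the RKM estimator is strongly consistent, and proposed choosing $q$ from differences of a variance ratio at adjacent dimensions. Di Nuzzo \& Farn\`e (2026) compare reconstruction losses across dimensions as part of a larger selection procedure. Comparisons of adjacent dimensions raise a basic question that does not seem to have been studied: \emph{if one more dimension does not help, how much can many more help?}

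For PCA they cannot help at all, because the loss is convex in $q$. A similar principle holds in low-rank semidefinite programming, where a solution that an additional column cannot improve is globally optimal (Burer \& Monteiro, 2003). In RKM clustering, however, the optimal partition changes with $q$, and a \emph{flat step} $m_{k,q}=m_{k,q+1}$ need not be final.

Existing results give only partial information. Distribution-free guarantees for $k$-means clustering after PCA require at least of the order of $k$ components (Drineas et al., 2004; Cohen et al., 2015), and Sohler \& Woodruff (2018) enlarge a subspace until $k$ further dimensions no longer help. The closest result concerns local search. Kanungo et al.\ (2004) showed that centers which cannot be improved by exchanging up to $\ell$ of them have loss at most $(3+2/\ell)^2m_k$, and that no bounded exchange size gives a factor below $9$. Exchanging $\ell$ centers adds at most $\ell$ dimensions. For a data set, their theorem thus yields $m_{k,q}\le25m_k$ at a flat step, and a factor approaching $9$ after many consecutive flat steps.

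We prove that
$$
m_{k,q}=m_{k,q+1}\quad\Longrightarrow\quad m_{k,q}\le5m_k,
$$
and that $5$ is the best constant for any number of consecutive flat steps. In the worst case, therefore, a long flat stretch certifies no more than a single flat step does. For the explained variance the best constant is $2$. As in the analysis of local search (Arya et al., 2004; Kanungo et al., 2004), we test a solution by inserting one optimal cluster at a time. To reach the constant $5$, we pay for the insertion with a merger in the sense of Ward (1963), and we account for the recentering of all clusters that the inserted one meets.

Section~\ref{sec:2} expresses the loss through partitions and gives a flat step with ten data points that is not final. Section~\ref{sec:3} collects the facts about mergers, and Section~\ref{sec:4} proves the key inequality. The theorems are stated in Section~\ref{sec:5}, and the upper bounds are proven in Section~\ref{sec:6}. Section~\ref{sec:7} derives a stopping rule. The extremal distributions are constructed in Appendix~\ref{app}.

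\section{The loss of reduced $k$-means clustering}\label{sec:2}

\subsection{A representation by partitions}

Throughout, $E\|X\|^2<\infty$ and $k\ge2$. A \emph{$k$-partition} $\pi$ is a measurable partition into at most $k$ cells, with null cells ignored. Let $E_\pi$ be the conditional expectation given $\pi$. For a square-integrable random vector $Y$, write
$$
W(\pi,Y):=E\|Y-E_\pi Y\|^2,\qquad B(\pi,Y):=E[(E_\pi Y)(E_\pi Y)^T].
$$
Let $\Pi_V$ be the orthogonal projection onto $V$, and let $\Lambda_q$ denote the sum of the $q$ largest eigenvalues (the trace, if there are fewer than $q$). For a given partition, the best centers in $V$ are the projected cell means. Hence
\begin{align}\label{eq:rep}
m_{k,q}=E\|X\|^2-\max_{\pi,\ \dim V=q}E\|E_\pi\Pi_VX\|^2
=E\|X\|^2-\max_\pi\Lambda_q(B(\pi,X)).
\end{align}
The maxima are attained. Indeed, optimal centers exist for each $V$ (Graf \& Luschgy, 2000, Theorem 4.12), and the optimal value is continuous on the compact set of subspaces.

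Suppose that $X=(U,Z)$ is divided into two blocks. The nonzero eigenvalues of $B(\pi,X)$ are those of the weighted Gram matrix of the cell means, which is the sum of the Gram matrices of the two blocks. Since $\Lambda_q$ is subadditive,
\begin{align}\label{eq:block}
E\|X\|^2-\Lambda_q(B(\pi,X))\ge W(\pi,U)+E\|Z\|^2-\Lambda_q(B(\pi,Z)).
\end{align}
In examples we use unnormalized masses, which multiplies all losses by the same constant.

\subsection{A flat step that is not final}

Let $k=5$, let $e_1,\dots,e_5$ be the standard basis of $\mathbb{R}^5$, and put unit mass at each of the points
$$
x_j=(u_j,z_j)=\left(j-\tfrac{11}{2},\ \tfrac12(-1)^je_{\lceil j/2\rceil}\right)\in\mathbb{R}\times\mathbb{R}^5,\qquad j=1,\dots,10.
$$
The means of the cells $\{1,2\},\{3,4\},\dots,\{9,10\}$ lie on the first axis. This partition has loss $5$ for every $q\ge1$.

Any $n$ distinct values $u_j$ have a sum of squared deviations of at least $n(n^2-1)/12$, and a non-adjacent pair has at least $2$. It follows that every other $5$-partition has $W(\pi,U)\ge7/2$. Also $E\|Z\|^2=5/2$ and $B(\pi,Z)\preceq I/2$, so by \eqref{eq:block} its loss for $q=2$ is at least $5$. Thus $m_{5,1}=m_{5,2}=5$. Nevertheless, the cells $\{1\},\{2,3\},\{4,5\},\{6,7\},\{8,9,10\}$ give $m_5\le9/4+8/3<5$.

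\section{Preliminaries}\label{sec:3}

Merging two cells $C$ and $C'$ increases $W(\cdot,Y)$ by the \emph{merging cost}
\begin{align}\label{eq:ward}
\frac{\|E[Y\mid C]-E[Y\mid C']\|^2}{1/P(C)+1/P(C')}
=\min_x\sum_{S\in\{C,C'\}}P(S)\|E[Y\mid S]-x\|^2.
\end{align}
If all mergers are expensive, the cell means must be spread out.

\begin{lemma}\label{lem:spread}
Suppose that $\|x_i-x_j\|^2\ge\rho(\omega_i+\omega_j)$ for all $i\ne j$. Then, for any probability weights $\alpha_i$,
$$
\sum_i\alpha_i\|x_i\|^2\ge\rho\sum_i\alpha_i(1-\alpha_i)\omega_i.
$$
\end{lemma}
\begin{proof}
The left side is at least $\frac12\sum_{i\ne j}\alpha_i\alpha_j\|x_i-x_j\|^2$.
\end{proof}

Let $q<p$ and $\delta:=m_{k,q}-m_{k,q+1}$. Let $(\pi,V)$ be optimal in \eqref{eq:rep}, and put $U:=\Pi_VX$ and $Z:=X-U\in V^\perp$. Then $m_{k,q}=W(\pi,U)+E\|Z\|^2$. Using another $k$-partition $\pi'$, first in $V$ and then in the span of $V$ and a unit vector $e\in V^\perp$, gives
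\begin{align}
W(\pi',U)&\ge W(\pi,U),\label{eq:H1}\\
E\bigl[(E_{\pi'}e^TZ)^2\bigr]&\le W(\pi',U)-W(\pi,U)+\delta.\label{eq:H2}
\end{align}

\section{An inequality for a single cluster}\label{sec:4}

The following proposition will be applied to one cluster $R$ of an optimal $k$-means partition. The index $i$ will run over the RKM clusters $C_i$ that meet $R$, with $\theta_i=P(C_i\mid R)$ and $s_i=P(R\mid C_i)$. The two hypotheses will bound the cost of merging $C_i$ with $C_j$, and of merging $R$ with $C_i\setminus R$.

Let $\theta_i>0$ be finitely many weights with sum one. Write $\av{f}:=\sum_i\theta_if_i$, and let $\Var$ and $\Cov$ refer to these weights. Given numbers $s_i$, set
$$
\sigma:=\sum_is_i,\qquad\kappa:=\av{s},\qquad u_i:=s_i/\theta_i-s_i,
$$
so that $\av{u}=\sigma-\kappa$.

\begin{prop}\label{prop:local}
Let $0<s_i<1$ and $0\le G\le\rho$. Let $\xi_i,y_i$ be vectors, let $z_i$ be real numbers, and put $\bar z:=\av{z}$ and $\zeta_i:=z_i-\bar z$. Suppose that
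\begin{align}
\|(\xi_i-y_i)-(\xi_j-y_j)\|^2&\ge\rho\,(s_i/\theta_i+s_j/\theta_j)\quad\text{for all }i\ne j,\label{eq:L1}\\
\frac{\|y_i-(1-s_i)\xi_i\|^2+\{z_i-(1-s_i)\zeta_i\}^2}{1-s_i}&\ge G(1+u_i)\quad\text{for all }i.\label{eq:L2}
\end{align}
Then
$$
G+\rho(\sigma-1)\le Q:=\av{2\|\xi\|^2+2\|y\|^2+4\zeta^2+\frac{s}{1-s}(\|y\|^2+z^2)}.
$$
\end{prop}

\begin{proof}
The case $\rho=0$ is trivial, so by scaling we may take $\rho=1$. We must show that
\begin{align}\label{eq:goal}
Q\ge\av{u}+\kappa-(1-G).
\end{align}
For any positive numbers $a_i$, Lemma~\ref{lem:spread} with $\alpha_i=\theta_ia_i/\av{a}$ and \eqref{eq:L1} give
\begin{align}\label{eq:weighted}
\av{a\|\xi-y\|^2}\ge\sum_is_ia_i-\frac{\av{sa^2}}{\av{a}}=\av{au}-\frac{\Cov(sa,a)}{\av{a}}.
\end{align}

\emph{Step 1: two easy cases.}
Taking $a_i=1$ shows that $\av{2\|\xi\|^2+2\|y\|^2}\ge\av{u}$. This proves \eqref{eq:goal} if $G\le1-\kappa$, so assume $G>1-\kappa>0$. By the Cauchy--Schwarz inequality,
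$$
\av{\zeta^2+\frac{s}{1-s}z^2}=\av{\frac{z^2}{1-s}}-\bar z^2\ge\frac{\kappa}{1-\kappa}\bar z^2.
$$
If $\bar z^2\ge G^2$, this is at least $\kappa G\ge\kappa-(1-G)$, and \eqref{eq:goal} follows again. Hence we may also assume $\bar z^2\le G^2$.

\emph{Step 2: combining the hypotheses.}
Define
$$
h_i:=\max\{s_i-1+G,\,0\},\qquad t_i:=h_i/G,\qquad a_i:=1/(1+h_i).
$$
Then $t_i\le s_i$, because $(1-s_i)(1-G)\ge0$. Omitting the index, we claim that
\begin{align}\label{eq:quad}
\frac{t}{1-s}\|y-(1-s)\xi\|^2+a\|\xi-y\|^2\le2\|\xi\|^2+2\|y\|^2+\frac{s}{1-s}\|y\|^2.
\end{align}
This is clear when $h=0$. When $h>0$, we have $G=1-s+h$, and the right side minus the left side equals $K_1\|\xi\|^2+2(t+a)\xi^Ty+K_2\|y\|^2$, where
$$
K_1=2-a-h(1-t),\qquad K_2=1-a+1/G>0.
$$
Expansion gives $K_1K_2-(t+a)^2=(1-h)^2(1/G-a)\ge0$, which proves \eqref{eq:quad}.

For the scalar terms,
$$
\frac{t}{1-s}\{z-(1-s)\zeta\}^2=\frac{t}{1-s}z^2-2t\bar z\zeta-t(1+s)\zeta^2\le\frac{s}{1-s}z^2-2t\bar z\zeta.
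$$
Since $\av{\zeta}=0$ and $\bar z^2\le G^2$,
$$
-2\bar z\av{t\zeta}\le4\av{\zeta^2}+\tfrac14\bar z^2\Var(t)\le4\av{\zeta^2}+\tfrac14\Var(h).
$$
Combining these bounds with \eqref{eq:quad}, \eqref{eq:L2} and \eqref{eq:weighted}, we obtain
$$
Q\ge\av{h(1+u)}+\av{au}-\frac{\Cov(sa,a)}{\av{a}}-\frac14\Var(h).
$$
Now $h+a=1+ah^2$ and $\av{h}\ge\kappa-(1-G)$. It therefore remains to prove
\begin{align}\label{eq:rest}
\av{ah^2u}-\frac{\Cov(sa,a)}{\av{a}}\ge\frac14\Var(h).
\end{align}

\emph{Step 3: proof of \eqref{eq:rest}.}
Order the indices so that $s_1\ge s_2\ge\cdots$. Let $\sum'$ denote summation over the pairs $i<j$ with $h_i>0$. For all other pairs $i<j$ we have $h_i=h_j=0$, so $\Var(h)=\sum'\theta_i\theta_j(h_i-h_j)^2$. Since $\theta_iu_i=(1-\theta_i)s_i\ge\theta_is_i\sum_{j>i}\theta_j$,
$$
\av{ah^2u}\ge{\sum}'\theta_i\theta_j\,s_ia_i(h_i-h_j)^2.
$$
Next, $s_ia_i\le1-Ga_i$ for every $i$, with equality when $h_i>0$. Also $a_j-a_i=a_ia_j(h_i-h_j)\ge a_i^2(h_i-h_j)$ for $i<j$. Hence
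$$
-\Cov(sa,a)={\sum}'\theta_i\theta_j(s_ia_i-s_ja_j)(a_j-a_i)\ge{\sum}'\theta_i\theta_j\,Ga_i^4(h_i-h_j)^2.
$$
Finally, $\av{a}\le1$, and $s_ia_i+Ga_i^4=1-G(a_i-a_i^4)\ge1/4$ when $h_i>0$. This proves \eqref{eq:rest}.
\end{proof}

\section{The main theorems}\label{sec:5}

\subsection{What a flat step guarantees}

\begin{theorem}\label{thm:1}
Suppose that $E\|X\|^2<\infty$ and $1\le q<p$. Then
$$
\sqrt{m_{k,q}}\le\sqrt{5m_k}+7\sqrt{k\,(m_{k,q}-m_{k,q+1})}.
$$
In particular, $m_{k,q}=m_{k,q+1}$ implies $m_{k,q}\le5m_k$.
\end{theorem}

The factor $k$ in the last term is of the correct order. For the uniform distribution on the $k$ vertices of a centered regular simplex, $m_k=0$ and $m_{k,q}=(k-1-q)(m_{k,q}-m_{k,q+1})$ when $q\le k-2$.

For a centered distribution, the explained variances of RKM and conventional $k$-means clustering are $v_{k,q}:=E\|X\|^2-m_{k,q}$ and $v_k:=E\|X\|^2-m_k$.

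\begin{theorem}\label{thm:2}
Suppose in addition that $EX=0$. Then
$$
v_k\le2v_{k,q}+k\,(v_{k,q+1}-v_{k,q}).
$$
\end{theorem}

\subsection{Optimality of the constants}

\begin{theorem}\label{thm:3}
Let $\ell\in\mathbb{N}$ and $\eta>0$. For each of the two inequalities
$$
\mathrm{(i)}\ \ m_{k,q}>(5-\eta)m_k,\qquad\mathrm{(ii)}\ \ v_k>(2-\eta)v_{k,q},
$$
there exist $k$, $q$, $p$ and a centered distribution on $\mathbb{R}^p$ with finite support for which the inequality holds and $m_{k,q}=m_{k,q+1}=\cdots=m_{k,q+\ell}$.
\end{theorem}

Theorem~\ref{thm:3} is proven in Appendix~\ref{app}.

\section{Proofs of Theorems \ref{thm:1} and \ref{thm:2}}\label{sec:6}

At an exactly flat step, \eqref{eq:H2} with $\pi'=\pi$ forces $E_\pi Z=0$. We first work under this condition.

\begin{lemma}\label{lem:main}
Let $U$ and $Z$ be any square-integrable random vectors, and let $\delta\ge0$. Let $\pi$ be a $k$-partition with $E_\pi Z=0$ such that \eqref{eq:H1} and \eqref{eq:H2} hold for all $k$-partitions $\pi'$ and all unit vectors $e$. Then, for every $k$-partition $\pi^*$,
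$$
W(\pi,(U,Z))\le5\,W(\pi^*,(U,Z))+3k\delta.
$$
\end{lemma}

\begin{proof}
Put
$$
w:=W(\pi,U),\quad w_*:=W(\pi^*,U),\quad w_\perp:=W(\pi^*,Z),\quad\beta:=E\|E_{\pi^*}Z\|^2.
$$
We must show that
\begin{align}\label{eq:claim}
w+\beta+w_\perp\le5(w_*+w_\perp)+3k\delta.
\end{align}
For a cell $R$ of $\pi^*$, let $w(R)$, $w_*(R)$, $w_\perp(R)$ and $\beta(R)$ be the same four integrals restricted to $R$. Set $\gamma_R:=w(R)-w_*(R)+\beta(R)$, so that $\sum_R\gamma_R=w-w_*+\beta$.

\emph{Step 1: inserting a cell.}
Fix $R$. Choose a unit vector $e$ such that $E[Z\mid R]$ is a multiple of $e$, and put $Y:=(U,e^TZ)$. By \eqref{eq:H2} and $E_\pi Z=0$,
\begin{align}\label{eq:near}
W(\pi',Y)\ge W(\pi,Y)-\delta\quad\text{for every $k$-partition }\pi'.
\end{align}
Let $C_i$ be the cells of $\pi$, with $c_i:=E[U\mid C_i]$. Let $\pi_R$ consist of $R$ and the sets $C_i\setminus R$, and put $\Gamma_R:=W(\pi,Y)-W(\pi_R,Y)$. Giving $R$ its own mean lowers the loss by $\gamma_R$. Hence $\Gamma_R=\gamma_R+r_R$, where $r_R\ge0$ is the gain from recentering the sets $C_i\setminus R$.

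If $\pi$ has fewer than $k$ cells, then $\gamma_R\le\delta$ for every $R$ by \eqref{eq:near}, and \eqref{eq:claim} follows. Assume from now on that $\pi$ has $k$ cells. Let $\rho$ be the smallest merging cost for $U$ among them, attained by $C_1$ and $C_2$, and put $C:=C_1\cup C_2$.

For the indices with $P(R\cap C_i)>0$, define $\theta_i:=P(C_i\mid R)$, $s_i:=P(R\mid C_i)$ and
\begin{align*}
\xi_i&:=E[U\mid R\cap C_i]-E[U\mid R],\\
y_i&:=E[U\mid R\cap C_i]-c_i,\qquad z_i:=E[e^TZ\mid R\cap C_i].
\end{align*}
We use the notation of Section~\ref{sec:4}, writing $\sigma_R$ and $\kappa_R$ for $\sigma$ and $\kappa$. Note that $\sum_R\sigma_R=k$. By Jensen's inequality,
\begin{align}\label{eq:jensen}
P(R)\av{\|\xi\|^2}\le w_*(R),\quad P(R)\av{\|y\|^2}\le w(R),\quad P(R)\av{\zeta^2}\le w_\perp(R).
\end{align}
Since $\xi_i-y_i=c_i-E[U\mid R]$ and $s_i/\theta_i=P(R)/P(C_i)$, condition \eqref{eq:L1} holds with $\rho/P(R)$ in place of $\rho$. Lemma~\ref{lem:spread} with the weights $\theta_i$ gives
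\begin{align}\label{eq:simple}
\rho(\sigma_R-\kappa_R)\le2w_*(R)+2w(R).
\end{align}

\emph{Step 2: a bound for each cell.}
We show that
\begin{align}\label{eq:cell}
\gamma_R\le\rho(1-\sigma_R)+2w_*(R)+2w(R)+4w_\perp(R)+(\rho+\delta)P(R\mid C)+2\delta.
\end{align}
If some $s_i$ equals one, then $\pi_R$ is a $k$-partition and $\gamma_R\le\delta$. In that case \eqref{eq:cell} follows from \eqref{eq:simple} and $\kappa_R\le1$.

Otherwise $\pi_R$ has $k+1$ cells. Removing $R$ from $C_i$ shifts the mean of $Y$ by $-s_i(y_i,z_i)/(1-s_i)$, so
$$
r_R=P(R)\av{\frac{s}{1-s}(\|y\|^2+z^2)}.
$$
By \eqref{eq:near}, every merger in $\pi_R$ costs at least $\Gamma_R-\delta$.

We first use the merger of $C_1\setminus R$ and $C_2\setminus R$. Let $S$ be either of these sets. Replace $C_1,C_2$ in $\pi$ by $S,C\setminus S$. Then \eqref{eq:near} shows that the merging cost of $S$ and $C\setminus S$ is at most $\rho+\delta$, that is,
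$$
P(S)\|E[Y\mid S]-E[Y\mid C]\|^2\le(\rho+\delta)\{1-P(S\mid C)\}.
$$
Add these two inequalities and use \eqref{eq:ward} with $x=E[Y\mid C]$. This yields
$$
\Gamma_R-\delta\le(\rho+\delta)\{1+P(R\mid C)\}.
$$
Consequently, $G:=\min\{\rho,\max\{\Gamma_R-\delta,0\}\}$ satisfies
\begin{align}\label{eq:G}
\Gamma_R\le G+(\rho+\delta)P(R\mid C)+2\delta.
\end{align}

We next use the merger of $R$ and $C_i\setminus R$, which costs at least $G$. Here
\begin{align*}
E[Y\mid R]-E[Y\mid C_i\setminus R]&=\frac{(y_i,z_i)}{1-s_i}-(\xi_i,\zeta_i),\\
\frac{1}{P(R)}+\frac{1}{P(C_i\setminus R)}&=\frac{1+u_i}{(1-s_i)P(R)}.
\end{align*}
Thus \eqref{eq:L2} holds with $G/P(R)$ in place of $G$. Proposition~\ref{prop:local} and \eqref{eq:jensen} give
$$
G+\rho(\sigma_R-1)\le2w_*(R)+2w(R)+4w_\perp(R)+r_R.
$$
Together with \eqref{eq:G} and $\gamma_R=\Gamma_R-r_R$, this proves \eqref{eq:cell}.

Sum \eqref{eq:cell} over $R$. Because $\sum_R(1-\sigma_R)\le0$, we obtain
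$$
w+\beta+w_\perp\le5(w_*+w_\perp)+\rho-2(w_*-w)+(2k+1)\delta.
$$
This proves \eqref{eq:claim} when $\rho\le2(w_*-w)$.

\emph{Step 3: the case $\rho>2(w_*-w)$.}
Let $D:=k-\sum_R\kappa_R\in[0,k]$, a form of the $\chi^2$ distance between partitions (see Meil\u{a}, 2012). Summing \eqref{eq:simple} and using \eqref{eq:H1} gives $\rho D\le4w_*$.

On the space of $\pi^*$-measurable functions, the operator $E_{\pi^*}E_\pi$ is self-adjoint. Its eigenvalues $\lambda_j$ lie in $[0,1]$, and its trace is $\sum_R\kappa_R$. Let $f_j$ be orthonormal eigenfunctions and put $g_j:=E[f_jZ]$, so that $\beta=\sum_j\|g_j\|^2$. Condition \eqref{eq:H2}, with $\pi'=\pi^*$ and $e$ parallel to $g_j$, gives $\|g_j\|^2\le w_*-w+\delta$. Moreover,
$$
\sum_j\lambda_j\|g_j\|^2=E\|E_\pi E_{\pi^*}Z\|^2=E\|E_\pi(Z-E_{\pi^*}Z)\|^2\le w_\perp.
$$
Since $\sum_j(1-\lambda_j)\le D$, it follows that
$$
\beta\le(w_*-w+\delta)D+w_\perp\le\rho D/2+k\delta+w_\perp\le2w_*+k\delta+w_\perp.
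$$
With $w\le w_*$, this implies \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take $\pi$, $U$, $Z$ and $\delta$ as in Section~\ref{sec:3}, and let $\pi^*$ be an optimal $k$-means partition of $X$. The matrix $B(\pi,Z)$ has rank at most $k$, and its eigenvalues are at most $\delta$ by \eqref{eq:H2}. Hence $E\|E_\pi Z\|^2\le k\delta$ and $m_{k,q}\le W(\pi,X)+k\delta$.

For $0<\lambda<1$, set $\tilde Z:=\sqrt\lambda\,(Z-E_\pi Z)$. For a $k$-partition $\pi'$, write $\Delta:=W(\pi',U)-W(\pi,U)$. By \eqref{eq:H2} and the triangle and Cauchy--Schwarz inequalities,
$$
E\bigl[(E_{\pi'}e^T\tilde Z)^2\bigr]\le\lambda\bigl(\sqrt{\Delta+\delta}+\sqrt\delta\bigr)^2\le\Delta+\frac{\delta}{1-\lambda}.
$$
Thus Lemma~\ref{lem:main} applies to $(U,\tilde Z)$ with $\delta/(1-\lambda)$ in place of $\delta$. We also have
$$
W(\pi,(U,\tilde Z))\ge\lambda W(\pi,X),\qquad W(\pi^*,(U,\tilde Z))\le\bigl(\sqrt{m_k}+\sqrt{k\delta}\bigr)^2.
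$$
With $J:=5(\sqrt{m_k}+\sqrt{k\delta})^2$, the lemma gives
$$
W(\pi,X)\le\frac{J+3k\delta}{\lambda}+\frac{3k\delta}{1-\lambda}.
$$
The infimum over $\lambda$ is $(\sqrt{J+3k\delta}+\sqrt{3k\delta})^2$. Therefore
$$
\sqrt{m_{k,q}}\le\sqrt{5m_k}+(\sqrt5+2\sqrt3+1)\sqrt{k\delta},
$$
and $\sqrt5+2\sqrt3+1<7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Take $\pi$, $V$, $U$, $\delta$ and $\pi^*$ as above. If $\pi$ has $k$ cells, merge the pair with the smallest merging cost $\rho$ for $U$. Otherwise leave $\pi$ unchanged and put $\rho:=0$. In the first case, Lemma~\ref{lem:spread} with $\alpha_i=P(C_i)$ gives
$$
v_{k,q}=\sum_iP(C_i)\|E[U\mid C_i]\|^2\ge(k-1)\rho,
$$
and in the second case this is trivial. The resulting cell means of $U$ define a random vector $\hat X$ that takes at most $k-1$ values in $V$ and satisfies $E\|X-\hat X\|^2=m_{k,q}+\rho$.

For a cell $R$ of $\pi^*$, replace $\hat X$ on $R$ by $E[X\mid R]$. There are now at most $k$ values, spanning at most $q+1$ dimensions, so the loss falls by at most $\rho+\delta$. These decreases sum over $R$ to $m_{k,q}+\rho-m_k$. Hence
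$$
v_k-v_{k,q}=m_{k,q}-m_k\le(k-1)\rho+k\delta\le v_{k,q}+k\delta.
$$
\end{proof}

\section{A stopping rule for the number of dimensions}\label{sec:7}

Let $P_n$ be the empirical measure of an i.i.d.\ sample from $P$, and set $m_{k,p+1}:=m_{k,p}$. Fix $0<\epsilon<1/7$, and let $\hat q_n$ be the smallest $q\ge1$ such that
\begin{align}\label{eq:rule}
m_{k,q}(P_n)-m_{k,q+1}(P_n)\le\frac{\epsilon^2}{k}\,m_{k,q}(P_n).
\end{align}
The rule examines no dimension beyond $\hat q_n+1$, yet it controls the loss relative to all higher dimensions.

\begin{col}
Suppose that $E\|X\|^2<\infty$. Then $m_{k,\hat q_n}(P_n)\le5(1-7\epsilon)^{-2}m_k(P_n)$ for every sample. Moreover, almost surely,
$$
m_{k,\hat q_n}(P)\le5(1-7\epsilon)^{-2}m_k(P)\quad\text{for all sufficiently large }n.
$$
\end{col}
\begin{proof}
The first assertion follows from Theorem~\ref{thm:1} applied to $P_n$. The functional $\sqrt{m_{k,q}(\cdot)}$ is $1$-Lipschitz for the quadratic Wasserstein distance, in which $P_n\to P$ almost surely. Hence $m_{k,q}(P_n)\to m_{k,q}(P)$ for all $q$. Every dimension that is selected infinitely often therefore satisfies \eqref{eq:rule} with $P$ in place of $P_n$, and Theorem~\ref{thm:1} applies again.
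\end{proof}

No uniqueness assumption is needed here. This matters at a flat step with $q+1<p$, where any direction can be appended to an optimal $q$-dimensional subspace. The optimal subspace of dimension $q+1$ is then not unique, as it is assumed to be in the analysis of the variance ratio by Terada (2014).

\section{Conclusion}

A flat step in the RKM loss does not show that all useful dimensions have been found. It does show that further dimensions can reduce the loss by at most a factor of $5$ and increase the explained variance by at most a factor of $2$. Both factors are optimal, for flat stretches of every length.

The results concern global minimizers, which alternating algorithms need not find. The extremal distributions have large $k$ and $q$, and the best constants for fixed $k$ and $q$ are not determined here.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

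Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K. \& Pandit, V. (2004). Local search heuristics for $k$-median and facility location problems. \emph{SIAM J. Comput.} 33, 544--562.

Burer, S. \& Monteiro, R. D. C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95, 329--357.

Cohen, M. B., Elder, S., Musco, C., Musco, C. \& Persu, M. (2015). Dimensionality reduction for $k$-means clustering and low rank approximation. \emph{Proc. STOC}. arXiv:1410.6801.

De Soete, G. \& Carroll, J. D. (1994). $K$-means clustering in a low-dimensional Euclidean space. In \emph{New Approaches in Classification and Data Analysis}, 212--219. Springer.

Di Nuzzo, C. \& Farn\`e, M. (2026). Regularized trimmed Factorial and Reduced $K$-means for contaminated high-dimensional data: separating geometry, search and selection. arXiv:2611.15367.

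Drineas, P., Frieze, A., Kannan, R., Vempala, S. \& Vinay, V. (2004). Clustering large graphs via the singular value decomposition. \emph{Mach. Learn.} 56, 9--33.

Graf, S. \& Luschgy, H. (2000). \emph{Foundations of Quantization for Probability Distributions}. Springer.

Kanungo, T., Mount, D. M., Netanyahu, N. S., Piatko, C. D., Silverman, R. \& Wu, A. Y. (2004). A local search approximation algorithm for $k$-means clustering. \emph{Comput. Geom.} 28, 89--112.

Meil\u{a}, M. (2012). Local equivalences of distances between clusterings: a geometric perspective. \emph{Mach. Learn.} 86, 369--389.

Sohler, C. \& Woodruff, D. P. (2018). Strong coresets for $k$-median and subspace approximation: goodbye dimension. \emph{Proc. FOCS}. arXiv:1809.02961.

Terada, Y. (2014). Strong consistency of reduced $K$-means clustering. \emph{Scand. J. Stat.} 41, 913--931. References are to the version arXiv:1212.4942.

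Ward, J. H. (1963). Hierarchical grouping to optimize an objective function. \emph{J. Amer. Statist. Assoc.} 58, 236--244.

}

\appendix
\section{Proof of Theorem \ref{thm:3}}\label{app}

Both examples have two main parts. In the first, giving up a few centers is expensive, but giving up almost all of them is cheap. The second is a regular simplex, in which each additional center is useful only together with an additional dimension.

Fix $0<\varepsilon<1/8$ and $0<\alpha\le1$. A \emph{block system} consists of $Nd$ points of unit mass, divided into $N$ blocks of size $d$, such that the excess $\omega(x,x'):=\|x-x'\|^2-2\alpha$ of distinct points has the following properties.
\begin{enumerate}
\item[(a)] $\omega=0$ within a block, and $\omega\ge2\varepsilon$ between different blocks.
\item[(b)] For each point $x$ and each other block, $\omega(x,x')\ge1$ for all but at most one point $x'$ of that block.
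\item[(c)] For subsets $S,S'$ of two different blocks, $\omega\ge2$ for all but at most $2(|S|+|S'|)$ pairs in $S\times S'$.
\end{enumerate}
The partition into blocks has within-cluster sum of squares $w_0:=\alpha N(d-1)$. Put $g:=(1-4\varepsilon)d$.

\begin{lemma}\label{lem:blocks}
Let $t$ be an integer with $0\le t\le\varepsilon^3d/10$. Every partition of a block system into at most $N-t$ cells has within-cluster sum of squares at least $w_0+gt$.
\end{lemma}

\begin{proof}
The sum of squares of a cell $C$ is
\begin{align}\label{eq:excess}
\alpha(|C|-1)+\chi(C),\qquad\chi(C):=\frac1{|C|}\sum_{\{x,x'\}\subset C}\omega(x,x')\ge0.
\end{align}
It suffices to show that $\sum_C\chi(C)\ge gt$ for $t\ge1$.

For each cell $C$, choose a block with which it has the largest intersection, and let $n_C$ be the size of this intersection. At least $|C|(|C|-n_C)/2$ pairs in $C$ join different blocks, so $\chi(C)\ge\varepsilon(|C|-n_C)$ by (a). We may therefore assume the second inequality in
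$$
\sum_C(d-n_C)\le\sum_C(|C|-n_C)\le td/\varepsilon;
$$
the first holds because there are at most $N$ cells. Call $C$ \emph{regular} if $d-n_C$ and $|C|-n_C$ are both at most $\varepsilon d$. At most $2t/\varepsilon^2$ cells are not regular.

At least $t$ blocks were chosen by no cell. Mark the points of $t$ such blocks, and let $\mu_C$ be the number of marked points in $C$. For a regular cell, (b) and $\varepsilon d\ge1$ give
$$
\chi(C)\ge\mu_C(n_C-1)/|C|\ge(1-3\varepsilon)\mu_C.
$$
For any other cell, let $C'\subset C$ consist of the marked points and the $n_C$ points of the chosen block. At least $|C'|\mu_C/2$ pairs in $C'$ join different blocks. Since $C'$ meets at most $t+1$ blocks, (c) shows that at most $2t|C'|$ of these pairs have $\omega<2$. Hence $\chi(C')\ge\mu_C-4t$. Splitting $C$ into $C'$ and $C\setminus C'$ cannot increase the sum of squares, so $\chi(C)\ge\chi(C')-\alpha\ge\mu_C-5t$. Altogether,
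$$
\sum_C\chi(C)\ge(1-3\varepsilon)td-10t^2/\varepsilon^2\ge gt.
$$
\end{proof}

In both examples $X=(U,Z)$ with $Z\in\mathbb{R}^M$. The \emph{simplex group} consists of $M+1$ points, each of mass $1/(M+1)$, with a common value of $U$. Their $Z$-values are the vertices of a centered regular simplex with covariance matrix $gI_M$. All other points have $Z=0$. Thus $E\|Z\|^2=gM$, and $B(\pi,Z)\preceq gI_M$ for every $\pi$. A subset $S$ of the simplex group with mass $\mu$ satisfies
\begin{align}\label{eq:simplex}
\|E[Z1_S]\|^2=g\mu(1-\mu).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:3}(i)]
Let $\tau:=(1-\varepsilon)/2$, $\alpha:=\tau^2$ and $d\ge10\ell/\varepsilon^3$. Choose $q$ so large that $N:=\binom qd$ and $H:=\binom q{d-1}$ satisfy $H\le\varepsilon N$. For each $d$-element subset $S$ of $\{1,\dots,q\}$, form the block
$$
\{1_S-\tau e_i: i\in S\}\subset\mathbb{R}^q.
$$
The idea of placing points near the midpoints of lattice edges comes from the lower bound of Kanungo et al.\ (2004). For $S\ne S'$, with brackets denoting indicators,
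$$
\omega(1_S-\tau e_i,\ 1_{S'}-\tau e_j)=|S\triangle S'|-2\tau[i\notin S']-2\tau[j\notin S]-2\tau^2[i=j].
$$
The last indicator excludes the other two. If $|S\triangle S'|\ge4$, then $\omega\ge2$. If $|S\triangle S'|=2$, each of the first two indicators singles out one index. The excess is then $2\varepsilon$ when both of them hold, greater than $1$ when exactly one of the three holds, and $2$ otherwise. This verifies (a)--(c).

Translate this block system to have mean zero. Add unit masses at the $2q$ points $U=\pm Le_i$, and replace the mass at $Le_1$ by a simplex group with $M:=N-H$. The resulting distribution is centered. Let $k:=N+2q$. The blocks and the $2q$ added groups form a $k$-partition whose means lie in $\mathbb{R}^q$, so $m_{k,q}\le w_0+gM$.

Take $L$ so large that $2L^2\ge g$ and that the within-cluster sum of squares exceeds $w_0+gM$ whenever a cell joins a point of an added group to a point outside that group. Consider a $k$-partition $\pi$ with no such cell. If it divides the simplex group into $t+1$ cells, then it uses at most $N-t$ cells for the block system. By Lemma~\ref{lem:blocks},
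$$
W(\pi,U)\ge w_0+g\min\{t,\ell\}.
$$
The matrix $B(\pi,X)$ is block diagonal, with $B(\pi,U)\succeq2L^2I_q$ and $\operatorname{rank}B(\pi,Z)\le t$. Therefore
$$
\Lambda_{q+\ell}(B(\pi,X))\le\tr B(\pi,U)+g\min\{t,\ell\},
$$
and the loss of $\pi$ in $q+\ell$ dimensions is at least $w_0+gM$. Thus $m_{k,q}=m_{k,q+\ell}=w_0+gM$.

For conventional $k$-means clustering, assign $1_S-\tau e_i$ to the center $1_{S\setminus\{i\}}$, translated in the same way, and give every added point its own center. This uses $H+(2q-1)+(M+1)=k$ centers and shows that $m_k\le(1-\tau)^2Nd$. Hence
$$
\frac{m_{k,q}}{m_k}\ge\frac{\tau^2(1-1/d)+(1-4\varepsilon)(1-\varepsilon)}{(1-\tau)^2},
$$
which tends to $5$ as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}(ii)]
Let $\alpha:=1-\varepsilon$ and $N:=d^2$. Random sign vectors and Hoeffding's inequality provide $N$ unit vectors in dimension $q-1=O(\varepsilon^{-2}\log d)$ whose pairwise inner products are at most $\varepsilon$. Rescale them to vectors $c_i$ with $\|c_i\|^2=1/(1-\varepsilon)$, so that $\|c_i-c_{i'}\|^2\ge2$. Take $d$ so large that $q+\ell\le\varepsilon^3d/10$.

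Let $\bar e$ be the mean of the standard basis of $\mathbb{R}^d$. The $i$th block consists of the points
$$
U=\bigl(c_i,\ \sqrt\alpha\,(e_j-\bar e),\ 0\bigr)\in\mathbb{R}^{q-1}\times\mathbb{R}^d\times\mathbb{R},\qquad j=1,\dots,d.
$$
Between different blocks, $\omega\ge2-2\alpha[j=j']$, so (a)--(c) hold. Add a simplex group with $M:=N-d$ at $U=(0,0,2\sqrt g)$, and center the distribution. Centering changes only the first and last components of $U$. Let $k:=N+1$. The means of the blocks and of the simplex group lie in the $q$-dimensional space of these two components, so $m_{k,q}\le w_0+gM$.

Consider any $k$-partition $\pi$. Let $h$ be the number of cells contained in the simplex group, and let $\mu$ be the mass of the simplex group that lies in the remaining cells. Each remaining cell has mass at least one, so \eqref{eq:simplex} gives $\tr B(\pi,Z)\le g(h-1+\mu)+g\mu$. Thus
$$
\Lambda_{q+\ell}(B(\pi,Z))\le g\min\{q+\ell,\ h-1+2\mu\}.
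$$
By \eqref{eq:ward}, the last coordinate of $U$ contributes at least $2g\mu$ to $W(\pi,U)$. If $h\ge1$, Lemma~\ref{lem:blocks} applied to the other coordinates gives
$$
W(\pi,U)\ge w_0+g\min\{q+\ell,\ h-1\}+2g\mu.
$$
If $h=0$, then $\mu=1$, and \eqref{eq:excess} gives $W(\pi,U)\ge w_0-\alpha+2g\ge w_0+g$. In both cases \eqref{eq:block} shows that the loss of $\pi$ in $q+\ell$ dimensions is at least $w_0+gM$.

Hence $m_{k,q}=m_{k,q+\ell}$, and the partition into the blocks and the simplex group is optimal. Its explained variance is at most the second moment of its means before centering, so $v_{k,q}\le Nd/(1-\varepsilon)+4g$.

For conventional $k$-means clustering, group the block system by the index $j$ and separate all points of the simplex group. This uses $d+M+1=k$ cells and gives $v_k\ge\alpha N(d-1)+gM$. Therefore
$$
\liminf_{d\to\infty}\frac{v_k}{v_{k,q}}\ge(1-\varepsilon)(2-5\varepsilon),
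$$
which tends to $2$ as $\varepsilon\to0$.
\end{proof}

\end{document}
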